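# The Exponential Price of Subcompositionally Coherent Group Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection rule for compositional regression is *coherent* if deleting taxa that it did not select leaves its answer unchanged. The compositional group lasso is coherent, and so is the global minimizer under any other fixed penalty. We ask how large an effect must be for a coherent rule to find it without selecting null taxa. We take the worst case over Gaussian log-contrast models with at most $s$ active taxa, unknown well-conditioned covariance, unknown noise level and no minimum-signal condition.

For large $s$ and error probability at most $1/(4s)$, the effect must be at least $e^{cs}/\sqrt n$ noise standard deviations. Under the usual sample size condition, a best-subset criterion with geometric weights gives an upper bound that is also exponential in $s$. At any fixed error probability, a sufficiently small constant effect still requires $e^{cs/\log s}$ observations. Without coherence, order $s(m+\log M)$ observations suffice for $M$ groups of size $m$.

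## 1 Coherent selection in compositional regression

Lee and Jung justify zero-sum constraints by the subcompositional coherence of the resulting model. They prove error bounds for the compositional group lasso (CGL) and add a debiasing step for inference. The step matters: in their Tables S1 and S2, the specificity of CGL lies between 0.28 and 0.67, while that of the debiased method is at least 0.85.

At a fixed tuning parameter, CGL is also coherent as a procedure, since unselected taxa can be discarded without changing the result. Debiasing makes use of those taxa. We study whether a better penalty, or any other construction, can control false selections and remain coherent. The closest earlier results concern particular families of estimators:

- Lasso and group lasso (Zhao and Yu, 2006, Bach, 2008, Su et al., 2017): false selections arise when an irrepresentable condition fails or when sparsity is linear.
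- Best subsets (Jin et al., 2014, Guo et al., 2020, Zhu and Wu, 2022): the $\ell_0$ penalty can have suboptimal Hamming error, and margin conditions govern when a best subset contains no null variable.
- Separable penalties (Zhang et al., 2017): some local optimum can have a slow prediction rate.

Our lower bounds assume no objective function. They cover global optima of nonconvex, nonseparable penalties, and they hold at condition numbers arbitrarily close to one. We know of no earlier lower bound based on coherence alone.

The property itself is not new. It is the selection invariance of Lin et al. (2014), and it has counterparts in matching theory (Aygün and Sönmez, 2013) and stable sample compression (Bousquet et al., 2020).

### 1.1 Model and definitions

We observe $m\ge1$ compositions on the same $M$ taxa. Put $p=mM$, and let the group $G_j$ consist of the $m$ coordinates of taxon $j$. Let $\mathbf Z$ be the $n\times p$ matrix of log-proportions and let the columns of $\mathbf C$ indicate the compositions. Write $\widetilde{\mathbf Z}=\mathbf Z(\mathbf I_p-\mathbf P_{\mathbf C})$, where $\mathbf P_{\mathbf C}$ is the projection onto the range of $\mathbf C$. Define

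$$\mathcal N=\{\boldsymbol\beta:\mathbf C^T\boldsymbol\beta=\mathbf 0\},\qquad J(\boldsymbol\beta)=\{j:\boldsymbol\beta_{G_j}\ne\mathbf 0\},\qquad \mathcal N_T=\{\boldsymbol\beta\in\mathcal N:J(\boldsymbol\beta)\subseteq T\}.$$

For $\rho\in(0,1)$, the class $\mathcal P(s,\rho)$ consists of the models

$$\mathbf y=\widetilde{\mathbf Z}\boldsymbol\beta^*+\boldsymbol\epsilon,\qquad \boldsymbol\beta^*\in\mathcal N,\quad |J(\boldsymbol\beta^*)|\le s.$$

Here the rows of $\widetilde{\mathbf Z}$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$, and the eigenvalues of $\boldsymbol\Sigma$ on $\mathcal N$ lie in $[1-\rho,1+\rho]$. The noise $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n)$ is independent of the design. Both $\boldsymbol\Sigma$ and $\sigma>0$ are unknown. Taxa outside $J(\boldsymbol\beta^*)$ are *null*.

A *rule* assigns to every $B\subseteq[M]=\{1,\dots,M\}$ a set $\hat S(B)\subseteq B$. This set is computed from $\mathbf y$, the within-composition log-ratios among the taxa of $B$, and possibly an independent random seed. The rule may know $B,M,s,\rho$ and the target error rates. For a given data set, the rule is

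- *coherent* if $\hat S(B)=\hat S([M])$ for every $B\supseteq\hat S([M])$;
- *$(\tau,r)$-accurate* if $\hat S([M])$ contains every $j$ with $\|\boldsymbol\beta^*_{G_j}\|_2\ge\tau\sigma$ and contains fewer than $r$ null taxa.

The rule *succeeds* if both hold. Let $\tau^*(\alpha,r)$ be the infimum of the $\tau>0$ for which some rule succeeds with probability at least $1-\alpha$ throughout $\mathcal P(s,\rho)$. The case $r=1$ is familywise error control. Coherence, like accuracy, is allowed to fail on the exceptional event.

As an example, minimize over $\mathcal N_B$ any fixed function of $(\mathbf y,\widetilde{\mathbf Z}\boldsymbol\beta,\boldsymbol\beta)$ and report the support, breaking ties by a fixed order of supports. This rule is coherent whenever the minima exist, because a global minimizer stays optimal on any smaller set that contains it. This covers CGL, its scaled version, group SCAD and MCP, best subsets of a given size, and information criteria.

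### 1.2 Lower and upper bounds

Put

$$\zeta=\frac{\sqrt{2sm}+\sqrt{4s\log M+2\log(6/\alpha)}}{\sqrt n},\qquad K_+=\frac1{1-\rho^2},\qquad K_-=\frac{(1-\rho^2/2)^2}{1-\rho^2}.$$

Note that $K_->1$ and $K_+/4<K_-<K_+$. Thresholding is known to find large coefficients in the presence of small ones; see Zhang and Zhang (2014) for the debiased version. The following standard bound is our benchmark.

**Proposition 1.** *If $\zeta\le1/4$, a thresholded least squares rule is $(11\zeta/\sqrt{1-\rho},\,1)$-accurate with probability at least $1-\alpha$ throughout $\mathcal P(s,\rho)$.*

Coherence turns the dependence on $s$ from a square root into an exponential.

**Theorem 1.** *Let $\rho\in(0,1)$ and $1<L<K_-$. There are $c>0$ and $s_0$, depending only on $(\rho,L)$, such that for all $n,m\ge1$, $M>s\ge s_0$ and $\alpha\le1/(4s)$,*

$$\tau^*(\alpha,1)\ge c\,L^{s/2}/\sqrt n.$$

The next bound allows any fixed error probability, some false selections, and an oracle choice among $\Lambda$ rules. In particular, it covers cross-validation over a fixed grid of $\Lambda$ tuning parameters.

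**Theorem 2.** *Let $\rho,\alpha\in(0,1)$. There is $c>0$, depending only on $(\rho,\alpha)$, with the following property. Let $n,m,r,\Lambda\ge1$ and $M\ge s\ge2$, put $h=1+(r-1)\log s+\log\Lambda$, and assume $h+\log s\le cs$. Suppose that, throughout $\mathcal P(s,\rho)$, with probability at least $1-\alpha$ at least one of $\Lambda$ given rules is coherent and $(\tau,r)$-accurate. Then*

$$\tau\ge c\min\left\{\frac1{\sqrt h},\ \frac1{\sqrt{ns}}\exp\Big(\frac{cs}{h+\log s}\Big)\right\}.$$

For the upper bound, write $\mathrm{RSS}(T)=\min_{\boldsymbol\beta\in\mathcal N_T}\|\mathbf y-\widetilde{\mathbf Z}\boldsymbol\beta\|_2^2$.

**Theorem 3.** *Let $\rho\in(0,1)$ and $L>K_+$. There is $C$, depending only on $(\rho,L)$, with the following property. If $\zeta\le1/C$ and $1\le r\le s$, there are deterministic weights $a_0,\dots,a_s>0$ such that*

$$\hat S(B)=\underset{T\subseteq B,\ |T|\le s}{\operatorname{argmin}}\ \frac{\mathrm{RSS}(T)}{1+a_{|T|}},\tag{1}$$

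*with ties broken in a fixed order, is coherent for every data set. Throughout $\mathcal P(s,\rho)$, it is $(C\sqrt r\,L^{s/(2r)}\zeta,\ r)$-accurate with probability at least $1-\alpha$.*

### 1.3 Consequences and limitations

Fix $\rho$ and let $s\to\infty$ with $M>s$, $\alpha\le1/(4s)$, $\zeta\to0$ and $m+\log(M/\alpha)=e^{o(s)}$. Theorems 1 and 3 give

$$K_-^{\,s-o(s)}\le n\,\tau^*(\alpha,1)^2\le K_+^{\,s+o(s)}.$$

The base of the exponential is thus determined within a factor of four. The error probability $2M^{1-q}$ in Lee and Jung's bounds is below $1/(4s)$ when $q>2$ and $M$ is large.

Next, take any penalized estimator as in Section 1.1, and let $n$ and its grid size be at most fixed powers of $s$. Apply Theorem 2 with $\alpha=0.99$, $\tau=s^{-1/2}$ and $r=\lceil c's/\log^2s\rceil$, where $c'$ is small. For large $s$, there is a model in which the following has probability above 0.99: *every* fit on the grid either misses an effect of size at least $\sigma/\sqrt s$ or selects at least $c's/\log^2s$ null taxa. By Proposition 1, thresholding finds all such effects and no null taxon, with probability 0.99, once $n\ge Cs^2(m+\log M)$.

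The hard models contain very small nonzero coefficients, so we claim nothing under a minimum-signal condition. The constants in Theorem 2 are very small, and its exponent differs from that of Theorem 3 by a factor of order $\log s$. We do not close that gap or the gap between $K_-$ and $K_+$. The rule (1) uses exhaustive search.

## 2 Proofs and Technical Details

In the lower bounds, a model is specified by the response and the latent log-abundances of one observation, and the sample consists of $n$ independent copies. If the log-abundances are centered Gaussian with covariance eigenvalues in $[1-\rho,1+\rho]$, the condition on $\boldsymbol\Sigma$ holds. Log-abundances that we do not mention, including all those of compositions $2,\dots,m$, are independent standard normal. All models in one proof share these variables and the random seed.

### 2.1 Proof of Theorem 1

The signal is a geometric sequence of contrasts. The rule must select its first taxon and cannot reliably select its last. Wherever it stops, coherence carries the answer over to a model in which the last selected taxon is null.

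*Proof.* Choose $\rho_1\in(0,\rho)$ with $L=(1-\rho_1^2/2)^2/(1-\rho_1^2)$. With $a=\rho_1^2/2$, this reads $L-1=a^2/(1-2a)$. Fix $k_0\ge2$ so large that $(L-1)(k_0-1)\ge4$ and

$$(1-\rho_1)\{1-(k_0-1)^{-1/2}\}^2\ge1-\rho,\qquad (1+\rho_1)\{1+(k_0-1)^{-1/2}\}^2\le1+\rho.\tag{2}$$

Assume $s>k_0$.

**Step 1: the signal.** Let $W_1,\dots,W_s,z,\epsilon$ be independent standard normal, and let $\bar W_k$ be the mean of $W_1,\dots,W_k$. The Helmert coordinates

$$\xi_1=\sqrt s\,\bar W_s,\qquad \xi_k=\sqrt{(k-1)/k}\,(W_k-\bar W_{k-1})\quad(2\le k\le s)$$

are independent standard normal. Put $t_k=(L^{s-1-k}/n)^{1/2}$. Set $\gamma_k=0$ for $k<k_0$, $\gamma_k=\sqrt{L-1}\,t_k$ for $k_0\le k<s$, and $\gamma_s=n^{-1/2}$. Define

$$y=\sum_{k=k_0}^s\gamma_k\xi_k+\epsilon.$$

For $k_0\le k<s$, the tail $F_k=\sum_{i>k}\gamma_i\xi_i$ has variance $t_k^2$. By the Cauchy–Schwarz inequality, the coefficient of $W_{k_0}$ in $y$ is

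$$\gamma_{k_0}\sqrt{\frac{k_0-1}{k_0}}-\sum_{i>k_0}\frac{\gamma_i}{\sqrt{i(i-1)}}\ \ge\ \frac{2t_{k_0}-t_{k_0}}{\sqrt{k_0}}=\frac{t_{k_0}}{\sqrt{k_0}}.\tag{3}$$

The last quantity equals $cL^{s/2}/\sqrt n$. Suppose that some rule succeeds with probability at least $1-\alpha$, with $r=1$ and $\tau\le t_{k_0}/\sqrt{k_0}$.

**Step 2: a substitute for taxon $k$.** For $k_0\le k<s$, let

$$Q_k=\gamma_k\xi_k+aF_k-\sqrt{a(1-a)}\,t_kz,\qquad R_k=(1-a)F_k+\sqrt{a(1-a)}\,t_kz.$$

Then $Q_k+R_k=\gamma_k\xi_k+F_k$, and $R_k$ is uncorrelated with $Q_k,\xi_2,\dots,\xi_k$. The variance of $Q_k$ is $q_k^2=t_k^2a(1-a)/(1-2a)$, of which $z$ contributes the fraction $1-2a=1-\rho_1^2$. Hence the covariance of $(W_1,\dots,W_s,Q_k/q_k)$ has eigenvalues in $[1-\rho_1,1+\rho_1]$.

Let $P_k$ be the model with response $y$ and log-abundances $W_1,\dots,W_s$ and

$$W_{s+1}=\bar W_{k-1}+Q_k/q_k.$$

Adding $\bar W_{k-1}$ to the last coordinate is a linear map within $(k-1)^{-1/2}$ of the identity in operator norm. By (2), $P_k\in\mathcal P(s,\rho)$. Its active taxa lie in $[s]$, and $\sigma=1$.

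Now replace $\xi_1,\xi_{k+1},\dots,\xi_s$ by independent copies and invert the Helmert transformation to obtain $W_1',\dots,W_s'$. Keep the original $y$ and $Q_k$, and put $W'_{s+1}=\bar W'_{k-1}+Q_k/q_k$. Call this model $P_k'$. The covariance vector of $Q_k/q_k$ with $(W'_1,\dots,W_s')$ has norm at most $\rho_1$, so the eigenvalue condition holds again. Moreover,

$$y=\sum_{i<k}\gamma_i\xi_i+q_k(W'_{s+1}-\bar W'_{k-1})+(R_k+\epsilon),$$

and $R_k+\epsilon$ is independent of all the new log-abundances. Thus $P_k'\in\mathcal P(s,\rho)$, with active taxa in $[k-1]\cup\{s+1\}$. In particular, taxon $k$ is null.

The log-ratios within $B_k=[k]\cup\{s+1\}$ are the same functions of $\xi_2,\dots,\xi_k,Q_k$ in both models. So $\hat S(B_k)$ is the same random set under $P_k$ and $P_k'$.

**Step 3: the last selected taxon.** The random set $T=\hat S([s])$ is the same in all the models $P_k$. Success in $P_k$ gives $\hat S([M])\subseteq[s]$, and hence $T=\hat S([M])$. By (3), $\mathbb P(k_0\in T)\ge1-\alpha$.

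If the rule succeeds in $P_k$ and $\max T=k$, coherence gives $k\in T=\hat S(B_k)$. If it succeeds in $P_k'$, its full output lies in $B_k\setminus\{k\}$, so $k\notin\hat S(B_k)$. Therefore

$$\mathbb P(\max T=k)\le2\alpha\qquad(k_0\le k<s).$$

Finally, replacing $y$ by $y-\gamma_s\xi_s$ in $P_{k_0}$ makes taxon $s$ null. The Kullback–Leibler divergence between the two samples is $n\gamma_s^2/2=1/2$. Pinsker's inequality gives $\mathbb P(s\in T)\le\alpha+1/2$. Altogether,

$$1-\alpha\le2\alpha(s-k_0)+\alpha+1/2,$$

which is impossible when $\alpha\le1/(4s)$ and $k_0\ge2$. □

### 2.2 Proof of Theorem 2

The preceding argument loses $2\alpha$ at each scale. To avoid this loss, we replace the chain by a network and delete parts of it at random. Each successful configuration then yields exponentially many further configurations, with little overlap. This counting is in the spirit of Clarkson and Shor (1989).

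Let $d\ge\max(2048,256/\rho^2)$ be a power of two, and put

$$\mu=2^{-8},\qquad \nu=\mu/(16d),\qquad \omega=\nu/(4d).$$

The first lemma is the usual random construction of an expander.

**Lemma 1.** *For positive integers $u\le v\le2u$, there are injections $\pi_1,\dots,\pi_d:[u]\to[v]$ with the following property. For every $Y\subseteq[v]$ with $|Y|\le\mu v$, fewer than $\mu u/2$ elements $g$ satisfy $\pi_l(g)\in Y$ for more than $d/4$ values of $l$.*

*Proof.* Take independent uniform injections. Fix $Y$ and a set $X\subseteq[u]$ of size $x\ge\mu u/2$. Any $j$ given pairs $(g,l)$ all satisfy $\pi_l(g)\in Y$ with probability at most $\mu^j$. So at least $dx/4$ pairs in $X\times[d]$ do so with probability at most $2^{dx}\mu^{dx/4}=2^{-dx}\le2^{-4u}$. There are at most $2^{3u}$ choices of $(X,Y)$. □

**The network.** Let $w$ be a large integer depending only on $(\rho,\alpha)$, and put

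$$w_k=w\big(\lceil h\rceil+\lceil\log_2(k+1)\rceil\big),$$

so that $w_k\le w_{k+1}\le2w_k$. Let $D$ be the largest integer with $4d(D+1)w_D\le s$. If $c$ is small enough, then $D\ge1$ and

$$D\ge c_0s/(h+\log s)\tag{4}$$

for a constant $c_0>0$ depending only on $d$ and $w$.

Layer $k\in[D]$ has $w_k$ *gates*, each with $d$ input ports and $d$ output ports. For $k<D$, a *wire* joins output $l$ of gate $g$ in layer $k$ to input $l$ of gate $\pi_l(g)$ in layer $k+1$, with the $\pi_l$ from Lemma 1. Every remaining port receives a wire whose other end is free. A wire has *level* $k$ if it leaves layer $k$ or enters layer $k+1$. The levels are $0,\dots,D$, and there are at most $s/4$ wires.

Let $\mathbf H$ be the $d\times d$ Sylvester–Hadamard matrix. Each of its rows has at least $d/2$ entries equal to $+1$. Independently, every gate carries input variables $\mathbf U$ and output variables $\mathbf V$, where

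$$\mathbf U\sim N(\mathbf 0,\mathbf I_d),\qquad \mathbf V=-\frac{16}d\mathbf H^T\mathbf U+\mathbf E,\qquad \mathbf E\sim N\big(\mathbf 0,(1-256/d)\mathbf I_d\big),\tag{5}$$

and $\mathbf E$ is independent of $\mathbf U$. The covariance eigenvalues of $(\mathbf U,\mathbf V)$ are $1\pm16/\sqrt d$, which lie in both $[1-\rho,1+\rho]$ and $[1/2,2]$.

For a wire $e$, let $V_e$ be the variable at the port it leaves and $U_e$ the variable at the port it enters. At a free end, use an independent standard normal variable. Give each wire four taxa, with log-abundances

$$\text{main pair: }\ \frac{\phi_e}{\sqrt2}\pm\frac{U_e+V_e}2,\qquad\quad \text{spare pair: }\ \frac{\phi'_e}{\sqrt2}\pm\frac{U_e-V_e}2,$$

where $\phi_e,\phi_e'$ are further independent standard normal variables. This is an orthogonal transformation of $(\phi_e,\phi_e',U_e,V_e)$. The response is

$$y=\sum_e\theta_{\mathrm{level}(e)}(U_e+V_e)+\epsilon,\qquad \theta_k=2^{1-k}\tau,\quad \epsilon\sim N(0,1).$$

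Every network taxon also has an independent standard normal *replacement value*. For a set $A$ of wires, the model $P_A$ keeps $y$ and the taxa of the wires in $A$. The other wires are *missing*, and their taxa take their replacement values. A gate is *intact* if none of its wires is missing. A wire is *clean* if every gate attached to it is intact.

**Lemma 2.** *There is $c_1=c_1(d,w)>0$ such that, if $\tau\le c_1h^{-1/2}$, every $P_A$ belongs to $\mathcal P(s,\rho)$, has $1\le\sigma\le2$, and satisfies the following.*

*(a) A clean wire of level $k$ has coefficients $\pm\theta_k$ on its main pair, and its spare pair is null.*

*(b) Let $e$ enter port $i$ of gate $g$, and let the gate that $e$ leaves, if any, be intact. Suppose the missing wires of $g$ are exactly $d/4$ outputs $l$ with $H_{il}=1$. Then the main pair of $e$ is null.*

*(c) Setting the coefficients of all level-$D$ taxa to zero gives a model $P_A^0\in\mathcal P(s,\rho)$. The two samples are within total variation distance $\sqrt{3ns}\,\theta_D$.*

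*Proof.* The eigenvalue bounds pass to principal submatrices. Write the regression of $y$ on the retained variables as $\sum_{e\in A}(u_eU_e+v_eV_e)$. Its residual is Gaussian and independent of the design. The main and spare pairs have coefficients $\pm(u_e+v_e)/2$ and $\pm(u_e-v_e)/2$. So the coefficients sum to zero, and at most $s$ taxa are active. For small $c_1$,

$$1\le\sigma^2\le\operatorname{Var}(y)\le1+16d\tau^2\sum_{k\ge0}4^{-k}w_{k+1}\le4.$$

The gates are independent, so the regression can be computed gate by gate. Intact gates and retained free ends keep their original coefficients, which proves (a).

In (b), let $g$ lie in layer $k$. Then $v_e=2\theta_k$, while (5) gives $u_e=2\theta_k-\theta_k(16/d)(d/4)=-2\theta_k$.

For (c), consider the part of $y$ carried by the gates of layer $D$ and the free ends of level $D$. Its coefficients have squared norm $6dw_D\theta_D^2$, so its variance is at most $12dw_D\theta_D^2$. Its regression on the retained variables therefore has coefficients of squared norm at most $24dw_D\theta_D^2$. The deleted term uses a subset of these coefficients, so its variance is at most $48dw_D\theta_D^2\le12s\theta_D^2$. The Kullback–Leibler divergence is at most $6ns\theta_D^2$, and Pinsker's inequality applies. □

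Fix a realization of all the variables above, for all $n$ observations, and of the seeds. Call $A$ *good* if, on the data of $P_A$, one of the $\Lambda$ rules is coherent and is $(\tau,r)$-accurate for the parameters of $P_A^0$. Let $\Pi$ be the distribution of $A$ under which each wire is missing independently with probability $\omega$.

**Lemma 3.** *If $w$ is large enough and $\tau\le c_1h^{-1/2}$, then $\Pi(A\text{ is good})\le(1-\alpha)/2$ for every realization.*

*Proof.* Call $A$ *typical* if, for every $k$, at most $\nu w_k$ gates of layer $k$ fail to be intact. Gates in one layer share no wires, and each fails to be intact with probability at most $2d\omega=\nu/2$. By Hoeffding's inequality,

$$\Pi(A\text{ is not typical})\le\sum_{k\ge1}e^{-\nu^2w_k/2}.\tag{6}$$

Let $A$ be good and typical, and let $T$ be the full output of the first rule that makes it good. Then $T$ contains at most $r-1$ taxa that are null in $P_A^0$. For large $w$, we have $r-1\le\mu w_1/8$.

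**Step 1: objects determined by $T$.** Call a wire *marked* if its main pair meets $T$. Let $X_k$ be the set of gates in layer $k$ with a marked input. By Lemma 2(a) and $\theta_0\ge\tau\sigma$, every intact gate of layer 1 is in $X_1$. Hence there is a largest $k\in[D]$ with $|X_k|\ge\mu w_k$.

Let $Y$ be the set of gates in $X_k$ with at most $d/4$ marked outputs. We claim that $|Y|\ge\mu w_k/2$. If $k<D$, every marked output enters $X_{k+1}$, and the claim follows from Lemma 1. If $k=D$, at most $r-1$ gates have a marked output, because level-$D$ taxa are null in $P_A^0$.

For each $g\in Y$, choose a marked input $e_g$, at port $i$ say, and a set $O_g$ of $d/4$ unmarked outputs $l$ with $H_{il}=1$. Make these choices as functions of $T$ alone.

Given a set of retained wires, call $g\in Y$ *tripped* if its missing wires are exactly $O_g$ and the gate that $e_g$ leaves, if any, is intact. By Lemma 2(b), each gate tripped in $A$ gives a different null taxon in $T$. So at most $r-1$ gates are tripped in $A$.

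**Step 2: deleting unselected wires.** Let $Y_A$ be the set of $g\in Y$ that meet two requirements:

- $g$ and all gates wired to it are intact in $A$;
- no spare pair in $O_g$ meets $T$.

By typicality, the first requirement excludes at most $(1+d+2d)\nu w_k\le\mu w_k/4$ gates. For the remaining gates the wires in $O_g$ are clean, so by Lemma 2(a) the second excludes at most $r-1$ more. Thus

$$|Y_A|\ge\mu w_k/8\ge\mu wh/8.$$

For $I\subseteq Y_A$, put $A_I=A\setminus\bigcup_{g\in I}O_g$. None of the deleted wires has a taxon in $T$.

**Step 3: recovering $(A,I)$.** We show that a given set of wires equals $A_I$ for at most $\Lambda(s+1)^{2(r-1)}$ pairs $(A,I)$ with $A$ good and typical. Besides $A_I$, record

- the index of the rule that produced $T$;
- the set $F$ of taxa in $T$ whose wires are missing from $A$;
- the set $E$ of gates tripped in $A$.

Each of $F$ and $E$ has at most $r-1$ elements, drawn from at most $s$ candidates. So the number of possible records is at most the stated bound.

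Consider the subcomposition formed by the taxa of $A_I$, the set $F$, and all taxa outside the network. It contains $T$. Its data under $P_A$ are determined by $A_I$ and $F$, since the former carry their original values and the latter their replacement values. By coherence, running the recorded rule on these data returns $T$.

From $T$ we obtain $k$, $Y$ and all $e_g,O_g$. Passing from $A$ to $A_I$ affects no gate in layer $k-1$ and no gate in layer $k$ outside $I$. Hence the gates tripped in $A_I$ form the disjoint union of $E$ and $I$. This determines $I$, and then $A$.

**Step 4: summation.** With $q=\{\omega/(1-\omega)\}^{d/4}$, we have $\Pi(A_I)=q^{|I|}\Pi(A)$. Step 3 gives

$$\sum_{A\text{ good and typical}}\Pi(A)(1+q)^{|Y_A|}=\sum_{(A,I)}\Pi(A_I)\le\Lambda(s+1)^{2(r-1)}\le e^{4h}.$$

So the good typical sets have probability at most $e^{4h}(1+q)^{-\mu wh/8}$. This bound and (6) tend to zero as $w\to\infty$, uniformly in $h\ge1$. □

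*Proof of Theorem 2.* Fix $w$ as in Lemma 3. If $\tau>c_1h^{-1/2}$, there is nothing to prove. Otherwise, apply the hypothesis to $P_A^0$. By Lemma 2(c), each fixed $A$ is good with probability at least $1-\alpha-\sqrt{3ns}\,\theta_D$. Averaging over $\Pi$ and using Lemma 3 gives $\sqrt{3ns}\,\theta_D\ge(1-\alpha)/2$. That is,

$$\tau\ge\frac{(1-\alpha)\,2^D}{4\sqrt{3ns}},$$

and the theorem follows from (4). □

### 2.3 Proof of Theorem 3

Let $\mathbf P_T$ be the projection onto $\widetilde{\mathbf Z}\mathcal N_T$, and write $J^*=J(\boldsymbol\beta^*)$. We need a concentration bound and a bound on how much null taxa can improve a fit.

**Lemma 4.** *If $\zeta\le1/4$, then with probability at least $1-\alpha$, for all $|S|\le2s$ and $\mathbf u\in\mathcal N_S$,*

$$(1-\zeta)\sqrt{1-\rho}\,\|\mathbf u\|_2\le\|\widetilde{\mathbf Z}\mathbf u\|_2/\sqrt n\le(1+\zeta)\sqrt{1+\rho}\,\|\mathbf u\|_2,$$

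$$\|\mathbf P_S\boldsymbol\epsilon\|_2\le\zeta\sigma\sqrt n,\qquad \tfrac12\sigma\sqrt n\le\|(\mathbf I-\mathbf P_S)\boldsymbol\epsilon\|_2\le\|\boldsymbol\epsilon\|_2\le\tfrac54\sigma\sqrt n.$$

*Proof.* We use two facts (Vershynin, 2012, Proposition 5.34 and Corollary 5.35). A standard Gaussian vector in $\mathbb R^k$ has norm above $\sqrt k+z$ with probability at most $e^{-z^2/2}$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+z$ of $\sqrt n$, except with probability at most $2e^{-z^2/2}$.

Take $e^{-z^2/2}=\alpha M^{-2s}/6$. It suffices to consider the at most $M^{2s}$ sets of size $\min(2s,M)$, for which $\dim\mathcal N_S\le2sm$. Apply the first fact to $\mathbf P_S\boldsymbol\epsilon/\sigma$ given the design. Apply the second to the whitened design on each $\mathcal N_S$ and to the single column $\boldsymbol\epsilon/\sigma$. A union bound and the triangle inequality finish the proof. □

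Let $\mathcal K(x)=(x+1)^2/(4x)$. This function increases on $[1,\infty)$ and satisfies $\mathcal K\{(1+\varrho)/(1-\varrho)\}=1/(1-\varrho^2)$. The next lemma applies the generalized Wielandt inequality (Bauer and Householder, 1960) in a quotient space. We include the short argument.

**Lemma 5.** *Let $|T|=t$, let $F\subseteq T$ consist of $r$ null taxa, and put $T'=T\setminus F$. Suppose $\|\widetilde{\mathbf Z}\mathbf u\|_2^2/\|\mathbf u\|_2^2$ is positive and varies by at most a factor $\kappa$ on $\mathcal N_{T\cup J^*}\setminus\{\mathbf 0\}$. Set $c_t=\sqrt{r/t}$ for $t>r$, and $c_r=0$. Then*

$$\|(\mathbf I-\mathbf P_{T'})\widetilde{\mathbf Z}\boldsymbol\beta^*\|_2^2\le K_t\,\|(\mathbf I-\mathbf P_T)\widetilde{\mathbf Z}\boldsymbol\beta^*\|_2^2,\qquad K_t=\mathcal K\Big(\kappa\,\frac{1+c_t}{1-c_t}\Big).$$

*Proof.* On $\mathcal N_{T\cup J^*}/\mathcal N_{T'}$, let $q_0$ and $q$ be the quadratic forms obtained by minimizing $\|\mathbf u\|_2^2$ and $\|\widetilde{\mathbf Z}\mathbf u\|_2^2$ over each class. Their ratio also varies by at most $\kappa$. Let $v$ be the class of $\boldsymbol\beta^*$. The two squared norms in the lemma are $q(v)$ and the squared $q$-distance from $v$ to $\mathcal N_T/\mathcal N_{T'}$. We may assume that $v$ and this subspace are nonzero.

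The shortest Euclidean representative of a class is obtained by replacing its blocks on $T'$ by their average. The representative of $v$ vanishes on $F$. If $t>r$, the representative $\mathbf u$ of a class $u\in\mathcal N_T/\mathcal N_{T'}$ has every block on $T'$ equal to $-\sum_{j\in F}\mathbf u_{G_j}/(t-r)$. Thus $\|\mathbf u_{T'}\|_2^2\le r\|\mathbf u_F\|_2^2/(t-r)$, or equivalently $\|\mathbf u_{T'}\|_2^2\le(r/t)\|\mathbf u\|_2^2$. If $t=r$, the two representatives have disjoint supports. In both cases, the $q_0$-cosine between $u$ and $v$ is at most $c_t$ in absolute value.

Rescale so that $q(u)=q(v)=1$ and their $q$-inner product is $\varrho\ge0$. Then

$$\frac{1+\varrho}{1-\varrho}=\frac{q(u+v)}{q(u-v)}\le\kappa\,\frac{q_0(u+v)}{q_0(u-v)}\le\kappa\,\frac{1+c_t}{1-c_t}.$$

Hence $1-\varrho^2\ge1/K_t$ for every such $u$, which is the claim. □

*Proof of Theorem 3.* Since $\mathrm{RSS}(T)$ depends only on $\mathbf y$ and the subcomposition $T$, the rule (1) is always coherent.

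**Step 1: the weights.** Choose $\delta\in(0,1/4]$ so small that

$$\kappa=\frac{1+\rho}{1-\rho}\Big(\frac{1+\delta}{1-\delta}\Big)^2\quad\text{satisfies}\quad(1+\delta)\mathcal K(\kappa)<L.$$

Assume $\zeta\le\delta/6$. Put $\eta=2\zeta$, $b=4\eta^2/\delta$ and $L_t=(1+\delta)K_t$. Then

$$\eta^2\le b\le\delta/(1+\delta)\le1-1/L_t.\tag{7}$$

Define

$$a_t=b\quad(s-r<t\le s),\qquad a_{t-r}=L_t(a_t+2b)\quad(r\le t\le s).$$

We have $L_t\le Cr$ for all $t\ge r$, because $1-c_t^2\ge1/(r+1)$. For $i\ge2$ and $t\ge0$, we have $c_{t+ir}\le i^{-1/2}$. So $L_{t+ir}$ is bounded by a constant, and is at most $L$ once $i$ exceeds a constant. Unrolling the recursion gives

$$a_t\le2b\sum_{0\le j\le(s-t)/r}\ \prod_{i=1}^jL_{t+ir}\le CrL^{s/r}\zeta^2.\tag{8}$$

**Step 2: large effects are selected.** Work on the event of Lemma 4. Let $T=\hat S([M])$, $t=|T|$, $S=T\cup J^*$ and $R=\|(\mathbf I-\mathbf P_S)\boldsymbol\epsilon\|_2$. Then $\|\mathbf P_S\boldsymbol\epsilon\|_2\le\eta R$. For $B\subseteq S$, put $x_B=\|(\mathbf P_S-\mathbf P_B)\mathbf y\|_2/R$. We have

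$$\mathrm{RSS}(B)=R^2(1+x_B^2),\qquad \Big|x_B-\|(\mathbf I-\mathbf P_B)\widetilde{\mathbf Z}\boldsymbol\beta^*\|_2/R\Big|\le\eta.\tag{9}$$

In particular $x_{J^*}^2\le\eta^2\le a_{|J^*|}$, so the criterion (1) is at most $R^2$ at $J^*$. Optimality of $T$ gives $x_T^2\le a_t$. For $j\notin T$, Lemma 4 and (9) yield

$$\tfrac34\sqrt{(1-\rho)n}\,\|\boldsymbol\beta^*_{G_j}\|_2\le\|(\mathbf I-\mathbf P_T)\widetilde{\mathbf Z}\boldsymbol\beta^*\|_2\le2\sqrt{a_t}\,R\le\tfrac52\sigma\sqrt{na_t}.$$

By (8), every unselected effect is smaller than $C\sqrt r\,L^{s/(2r)}\zeta\sigma$.

**Step 3: fewer than $r$ null taxa are selected.** Otherwise, delete $r$ null taxa from $T$ to obtain $T'$. Lemma 5 and (9) give

$$x_{T'}^2\le K_t(x_T+2\eta)^2\le L_t(x_T^2+b).$$

By (7), the function $u\mapsto\{1+L_t(u+b)\}/(1+u)$ is nondecreasing on $[0,\infty)$. Since $x_T^2\le a_t$,

$$\frac{\mathrm{RSS}(T')}{\mathrm{RSS}(T)}\le\frac{1+L_t(a_t+b)}{1+a_t}<\frac{1+a_{t-r}}{1+a_t}.$$

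This contradicts the optimality of $T$. □

### 2.4 Proof of Proposition 1

*Proof.* Let $\hat{\boldsymbol\beta}$ minimize the residual sum of squares over the vectors in $\mathcal N$ with at most $s$ active taxa. Put $\hat\sigma=\|\mathbf y-\widetilde{\mathbf Z}\hat{\boldsymbol\beta}\|_2/\sqrt n$, $\zeta'=\zeta/\sqrt{1-\rho}$ and $S=J(\hat{\boldsymbol\beta})\cup J^*$. Optimality gives $\|\widetilde{\mathbf Z}(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\|_2\le2\|\mathbf P_S\boldsymbol\epsilon\|_2$. On the event of Lemma 4, it follows that $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le3\sigma\zeta'$ and $\sigma/2\le\hat\sigma\le5\sigma/4$.

Select the taxa with $\|\hat{\boldsymbol\beta}_{G_j}\|_2>6\hat\sigma\zeta'$. The threshold lies between $3\sigma\zeta'$ and $7.5\sigma\zeta'$. So no null taxon is selected, and every effect of size at least $11\sigma\zeta'$ is. □

## References

Aygün, O. and Sönmez, T. (2013), "Matching with contracts: Comment," *American Economic Review*, 103, 2050–2051.

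Bach, F. R. (2008), "Consistency of the group Lasso and multiple kernel learning," *Journal of Machine Learning Research*, 9, 1179–1225.

Bauer, F. L. and Householder, A. S. (1960), "Some inequalities involving the euclidean condition of a matrix," *Numerische Mathematik*, 2, 308–311.

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020), "Proper learning, Helly number, and an optimal SVM bound," *Conference on Learning Theory*.

Clarkson, K. L. and Shor, P. W. (1989), "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, 4, 387–421.

Guo, Y., Zhu, Z., and Fan, J. (2020), "Best subset selection is robust against design dependence," arXiv:2007.01478.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014), "Optimality of graphlet screening in high dimensional variable selection," *Journal of Machine Learning Research*, 15, 2723–2772.

Lee, S. and Jung, S., "Supplementary material for Debiased Group Lasso for Multiple Compositional Data."

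Lin, W., Shi, P., Feng, R., and Li, H. (2014), "Variable selection in regression with compositional covariates," *Biometrika*, 101, 785–797.

Su, W., Bogdan, M., and Candès, E. (2017), "False discoveries occur early on the Lasso path," *The Annals of Statistics*, 45, 2133–2150.

Vershynin, R. (2012), "Introduction to the non-asymptotic analysis of random matrices," *Compressed Sensing: Theory and Applications*, 210–268.

Zhang, C.-H. and Zhang, S. S. (2014), "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society: Series B*, 76, 217–242.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017), "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, 11, 752–799.

Zhao, P. and Yu, B. (2006), "On model selection consistency of Lasso," *Journal of Machine Learning Research*, 7, 2541–2563.

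Zhu, Z. and Wu, S. (2022), "On sure early selection of the best subset," arXiv:2107.06939.
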